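\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,stmaryrd,mathpartir}
\usepackage[shortlabels]{enumitem}
\usepackage[bibliography=common]{apxproof}
\theoremstyle{plain}
\newtheoremrep{theorem}{Theorem}[section]
\newtheoremrep{lemma}[theorem]{Lemma}
\newtheoremrep{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\APPL}{\text{APPL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}_\Lambda}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\bsem}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\tr}[3]{\langle #1\rangle\ #2\ \langle #3\rangle}
\newcommand{\fix}[1]{\mathsf{fix}(#1)}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\spn}{\mathsf{span}}

\begin{document}

\title{Finite Derivations in the Program Logic of Abstract Interpretation}
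\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The program logic \APPL{} of Baldan, Bruni, Ranzato and Rigo is relatively
complete for expressive assertion languages. The proof splits preconditions into
possibly infinitely many cases, and its authors ask for which domains and
primitives finitely many suffice.
We prove a completeness theorem for interpretation domains that contains theirs,
applies to some non-expressive languages, and bounds the number of cases.
We then answer their question for integer template domains with the irreducible
basis, for programs with fixpoint loops built from counter operations, affine
assignments, and filters closed under negation.
Every valid triple has a finite derivation exactly when three conditions hold:
the domain is a product of intervals and two-variable zones, up to the signs of
variables; each filter is a finite union of domain elements; and each assignment
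preserves the template directions.
Thus counter programs always have finite proofs over intervals, but not over
octagons.
On the domains that qualify we obtain finite derivations for a larger class of
primitives, which is maximal among deterministic ones and, over intervals,
includes multiplication. With the Kleene star and counter operations, finite
covers fail on every template domain.
Finally, for finite templates, Presburger primitives and programs without the
star, finite derivability is decidable and a smallest derivation is computable.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A completeness theorem for a program logic promises a proof for every true
specification. Since Cook~\cite{Cook}, the promise has usually required an
assertion language rich enough to express the intermediate properties of a
computation. Abstract interpretation~\cite{CC} works instead with languages that
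are deliberately restricted, such as intervals or octagons.
Baldan, Bruni, Ranzato and Rigo~\cite{BBRR} connect the two settings through
\APPL{}, a Hoare logic over abstract domains. A domain comes with a basis,
programs are evaluated on basis elements, and a rule (join) allows case analysis
over \emph{dense} covers, those which miss no basis element. Their main theorem
says that \APPL{} is sound, and that it is relatively complete for expressive
assertion languages.

The completeness proof decomposes assertions into basis elements. For numerical
domains with the irreducible basis, these are single states. The derivation it
produces may therefore have infinitely many branches, one for each input, even
for a loop-free program.

\paragraph{Research question.}
The following problem is left open in~\cite[\S~7]{BBRR}.
\begin{center}
\emph{For which domains and primitives is \APPL{} complete with finite covers?}
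\end{center}

\paragraph{The challenges.}
There is one difficulty on each side of the answer.

\smallskip\noindent\emph{Challenge 1: Loops move thresholds.}\
A natural way to obtain finite covers is to forget bounds above a threshold.
However, even a decrement needs a larger threshold on its input than on its
output. Around a loop this requirement is circular, and forgetting a bound can
destroy an invariant.

\smallskip\noindent\emph{Challenge 2: The semantics depends on the domain.}\
A more precise domain offers more assertions, but also makes more triples valid.
Hence completeness need not pass from a domain to its refinements, and in fact it
does not.

\paragraph{Our contribution.}
We replace expressiveness by a \emph{scale}, a sequence of increasingly precise
approximations into the assertion language along which each element changes a
bounded number of times. A primitive is \emph{tame} if each precision on its
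output is guaranteed by some precision on its input. A pigeonhole argument then
finds, for every loop invariant, an approximation that is still invariant. This
resolves the first challenge.
For the second, we show that over a template domain a counter program can test
membership in the sum of two subgroups that belong to the domain. Finite covers
can follow such tests only if the sum belongs to the domain too, and this
determines the template.

\paragraph{Summary.}
A command is \emph{star-free} if it has no Kleene star. It may contain fixpoints,
and hence while loops. Template domains are over the integers, with the
irreducible basis.
\begin{itemize}
\item Given a scale and tame primitives, valid star-free triples have derivations
whose covers are bounded in size as the scale prescribes. Constant scales also
handle the star. The completeness theorem of~\cite[Thm.~4.5]{BBRR} is the case of
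the identity scale (Theorem~\ref{th:scale}).
\item On \emph{paired} templates, which give products of intervals and
two-variable zones up to signs, valid star-free triples with tame primitives have
finite derivations (Theorem~\ref{th:finite}). No further deterministic primitive
can be added (Theorem~\ref{th:maximal}).
\item For counter operations together with affine assignments and filters closed
under negation, we determine exactly the templates and primitives for which
finite covers suffice on star-free programs (Theorem~\ref{th:class}). With the
star they never do (Proposition~\ref{pr:star}).
\item For finite templates and Presburger primitives, we decide whether a
star-free triple has a finite derivation, and compute a smallest one
(Theorem~\ref{th:decide}).
\end{itemize}

\section{Illustrative Example}\label{sec:example}

We give one program for each challenge. In both, a triple is valid when the
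abstract semantics, started separately from each state of the precondition,
returns a subset of the postcondition.

\paragraph{A finite derivation over intervals.}
Let
\[
t\triangleq(y:=x+1)+(x:=y-1),\qquad q\triangleq y:=x+1;\ \fix{t};\ z:=x*y .
\]
From a state with $x=a$, the loop is entered with $(x,y)=(a,a+1)$, which $t$
leaves unchanged. So $\tr{\mathit{true}}{q}{z\ge0}$ is valid. A single interval
analysis cannot prove it, but the two cases $x\ge0$ and $x\le-1$ can. Their loop
invariants are $x\ge0\wedge y\ge1$ and $x\le-1\wedge y\le0$.

Now forget all upper bounds that are at least some $N\ge2$. The invariant
$x=N-1\wedge y=N$ becomes $x=N-1\wedge y\ge N$, which $t$ does not preserve. Thus
no threshold works for all invariants. For this particular invariant, however,
every other positive threshold works. The general proof exploits this by
preparing several thresholds and letting each invariant select one.

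\paragraph{An obstruction over octagons.}
Over octagons in $x,y$, a loop that repeatedly adds or subtracts $(1,1)$ maps a
state to the diagonal through it. Adding or subtracting $(1,-1)$ gives the
antidiagonal. Run the first loop and then, from each resulting state, the second.
The origin is reached exactly when $x+y$ is even.

We can therefore write a program that sends states with even $x+y$ to $(1,0)$ and
all others to $(-1,0)$. A subsequent test for the origin fails on every input.
But every finite cover of the plane by octagons has a member containing both
parities. Its postcondition contains $(1,0)$ and $(-1,0)$, and hence the origin.
So no finite cover proves that the test fails.

\section{Semantic Model}\label{sec:model}

\subsection{Commands and Derivations}

We recall the definitions of~\cite{BBRR}. An \emph{interpretation domain}
$(D,\sqsubseteq,B)$ is a complete lattice with a subset $B$ such that
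$d=\bigsqcup B(d)$ for all $d$, where $B(d)\triangleq\{b\in B\mid b\sqsubseteq d\}$.
A set $X\subseteq D$ is \emph{dense}, or a \emph{dense decomposition} of
$\bigsqcup X$, if each element of $B(\bigsqcup X)$ lies below a member of $X$.
Commands are generated by
\[
r::=e\mid r;r\mid r+r\mid r^*\mid\fix{r}.
\]
Each elementary command $e$ has a given monotone semantics $\bsem{e}:B\to D$, and
the identity $\mathsf{skip}$ is always available. Sequential composition
associates to the left. We put $r^0\triangleq\mathsf{skip}$ and
$r^{i+1}\triangleq r^i;r$. For $b\in B$ and $d\in D$,
\begin{align*}
\bsem{r_1;r_2}b&\triangleq\sem{r_2}(\bsem{r_1}b), &
\bsem{r_1+r_2}b&\triangleq\bsem{r_1}b\sqcup\bsem{r_2}b,\\
\bsem{r^*}b&\triangleq\textstyle\bigsqcup_{i\in\N}\bsem{r^i}b, &
\bsem{\fix{r}}b&\triangleq\operatorname{lfp}(d\mapsto b\sqcup\sem{r}d),\\
\sem{r}d&\triangleq\textstyle\bigsqcup_{b\in B(d)}\bsem{r}b .
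\end{align*}
These maps are monotone, and $\sem{r}b=\bsem{r}b$ for $b\in B$. A triple
$\tr{h}{r}{k}$ is \emph{valid} if $\sem{r}h\sqsubseteq k$.

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule*[left={\rm(basic)}]{\sem{e}h\sqsubseteq k}{\tr{h}{e}{k}}
\and
\inferrule*[left={\rm(seq)}]{\tr{h}{r_1}{m}\\\tr{m}{r_2}{k}}{\tr{h}{r_1;r_2}{k}}
\and
\inferrule*[left={\rm(cons)}]{h\sqsubseteq h'\\\tr{h'}{r}{k'}\\k'\sqsubseteq k}{\tr{h}{r}{k}}
\and
\inferrule*[left={\rm(inv-fix)}]{\tr{h}{r}{h}}{\tr{h}{\fix{r}}{h}}
\and
\inferrule*[left={\rm(choice)}]{\tr{h}{r_1}{k_1}\\\tr{h}{r_2}{k_2}\\k_1\sqcup k_2\sqsubseteq k}{\tr{h}{r_1+r_2}{k}}
\and
\inferrule*[left={\rm(iter)}]{\forall i\in\N.\ \tr{h_i}{r}{h_{i+1}}\\\textstyle\bigsqcup_i h_i\sqsubseteq k}{\tr{h_0}{r^*}{k}}
\and
\inferrule*[left={\rm(join)}]{\{h_i\}_{i\in I}\text{ dense}\\h\sqsubseteq\textstyle\bigsqcup_i h_i\\\forall i\in I.\ \tr{h_i}{r}{k_i}\\\textstyle\bigsqcup_i k_i\sqsubseteq k}{\tr{h}{r}{k}}
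\end{mathpar}
\caption{The core rules of \APPL{}. The set $I$ may be empty.}\label{fig:rules}
\end{figure}

Derivations are well-founded trees whose assertions belong to a language
$\LL\subseteq D$. Figure~\ref{fig:rules} gives the core rules. The full logic also
has a rule (meet), which infers $\tr{h}{r}{k}$ from any family of triples
$\tr{h_i}{r}{k_i}$ with $h\sqsubseteq\bigsqcap_i h_i$ and
$\bigsqcap_i k_i\sqsubseteq k$. Its five remaining rules, among them widening and
narrowing, conclude triples about commands of the form $\fix{r}$ or $r^*$. We need
nothing else about them.

A language $\KK\subseteq D$ is \emph{expressive} if
\begin{enumerate}[(C1)]
\item $\bsem{r}b\in\KK$ for every command $r$ and $b\in\KK\cap B$;
\item for $d\in\KK$, each element of $B(d)$ lies below an element of $\KK\cap B(d)$;
\item $\KK$ is closed under joins.
\end{enumerate}
These conditions imply $\sem{r}d\in\KK$ for $d\in\KK$. The whole lattice $D$ is
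always expressive.

\begin{theorem}[Soundness and relative completeness {\cite[Thms.~4.2 and 4.5]{BBRR}}]\label{th:source}
Every triple derivable in the full logic is valid. If $\LL$ is expressive, every
valid triple over $\LL$ is derivable with the core rules.
\end{theorem}

\begin{definition}[Finite derivations and finite covers]
A \emph{finite derivation} is a finite tree built with the core rules. A
derivation in the full logic \emph{has finite covers} if each use of (join) has
finitely many premises. \emph{Finite covers suffice} for a set $E$ of elementary
commands if every valid star-free triple over $E$ has a derivation with finite
covers.\hfill$\lozenge$
\end{definition}

A derivation with finite covers may still use infinite meets and (iter). Our
positive results use only core rules, while our negative results hold for the
full logic.

\subsection{Template Domains}

States are vectors in $\Sigma\triangleq\Z^n$, where $n\ge1$, with variables
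$x_1,\dots,x_n$ and unit vectors $u_1,\dots,u_n$. A \emph{template} is a set
$\Lambda$ of linear forms that contains every $x_i$ and is closed under negation.
Each form has coprime integer coefficients, which is only a normalisation. We
allow $\Lambda$ to be infinite.

The \emph{template domain} $\T$~\cite{SSM} consists of all intersections of
half-spaces $\{\ell\le c\}\subseteq\Sigma$ with $\ell\in\Lambda$ and $c\in\Z$,
ordered by inclusion. We always take $\LL=\T$ and the basis of singletons, and we
write $\sigma$ for $\{\sigma\}$. A family is then dense exactly when its union
belongs to $\T$. The domain is closed under translations. Its elements are convex:
if one contains $\sigma$ and $\sigma+jw$, with $w\in\Sigma$ and $j\in\N$, it
contains $\sigma+iw$ for $0\le i\le j$. Intervals use only the forms $\pm x_i$.
Zones add all $x_i-x_j$, and octagons~\cite{Mine} all $\pm x_i\pm x_j$, for
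$i\ne j$.

\begin{definition}[Paired template]
A template is \emph{paired} if every form is $\pm x_i$ or $\pm x_i\pm x_j$ with
$i\ne j$, and any two forms of the second kind that share a variable are equal or
opposite.\hfill$\lozenge$
\end{definition}

A paired template is finite and partitions the variables into blocks of size one
or two. On a block of size two it gives zones, possibly after negating one
variable.

A \emph{deterministic} elementary command is given by a partial function $f$ on
$\Sigma$. Its semantics at $\sigma$ is $\{f(\sigma)\}$ if this is defined, and
$\varnothing$ otherwise. It is an \emph{assignment} if $f$ is total; several
variables may change at once. It is a \emph{filter} if $f$ is the identity on a
set, which the filter \emph{accepts}. The \emph{counter commands} are
\[
x_i:=x_i+1,\qquad x_i:=x_i-1,\qquad(x_i\le0?),\qquad(x_i\ge0?)\qquad(1\le i\le n).
\]

\section{Completeness with Bounded Covers}\label{sec:positive}

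\subsection{Scales}

Fix an interpretation domain, an infinite cardinal $\kappa$, an expressive
language $\KK$, and any language $\LL\subseteq\KK$. One may always take $\KK=D$.
Derivations use only assertions from $\LL$.

\begin{definition}[Scale]
A \emph{$\kappa$-scale of rank $\nu\in\N$} is a sequence of monotone maps
$\rho_1,\rho_2,\ldots:\KK\to\LL$ with the following properties.
\begin{enumerate}[(S1)]
\item Always $d\sqsubseteq\rho_{N+1}d\sqsubseteq\rho_Nd$, and each $k\in\LL$ is
fixed by some $\rho_N$.
\item For each $d\in\KK$, at most $\nu$ indices $N$ satisfy $\rho_{N+1}d\ne\rho_Nd$.
\item For each $N$ there is $N'$ such that, for all $d\in\KK$, the element
$\rho_{N'}d$ has a dense decomposition $X\subseteq\LL$ with $|X|<\kappa$, each
member of which lies below $\rho_Nb$ for some $b\in\KK\cap B(d)$.\hfill$\lozenge$
\end{enumerate}
\end{definition}

\begin{definition}[Tame command]
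An elementary command $e$ is \emph{tame} for a scale if for every $M$ there is $N$
such that $\sem{e}(\rho_Nb)\sqsubseteq\rho_M(\bsem{e}b)$ for all
$b\in\KK\cap B$.\hfill$\lozenge$
\end{definition}

Conditions (S1)--(S3) do not mention programs, and tameness is checked on one
primitive at a time.

\begin{theoremrep}[Relative completeness with bounded covers]\label{th:scale}
Given a $\kappa$-scale, let $r$ be a command whose elementary subcommands are
tame. Suppose that $r$ is star-free or that the scale has rank $0$. Then every
valid triple $\tr{h}{r}{k}$ with $h,k\in\LL$ has a core derivation in which each
use of {\rm(join)} has fewer than $\kappa$ premises. If $\kappa=\aleph_0$ and $r$
is star-free, the derivation is finite.
\end{theoremrep}

\begin{proof}
Write $\vdash$ for derivability by such derivations. Call a command $r$
\emph{stable} if for every $M$ there is $N$ such that
\begin{equation}\label{eq:stable}
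\vdash\tr{\rho_Nd}{r}{\rho_M(\sem{r}d)}\qquad\text{for all }d\in\KK .
\end{equation}
We then say that $N$ \emph{serves} $M$. By (S1) and (cons), so does every larger
index.

It is enough to establish stability for $d\in\KK\cap B$. Indeed, suppose that
\eqref{eq:stable} holds for these elements. Take $N'$ from (S3), let $d\in\KK$, and
let $X$ be the resulting decomposition of $\rho_{N'}d$. Each $g\in X$ lies below
$\rho_Nb$ for some $b\in\KK\cap B(d)$. Since $\bsem{r}b\sqsubseteq\sem{r}d$, rule
(cons) gives $\vdash\tr{g}{r}{\rho_M(\sem{r}d)}$. One use of (join) over $X$ shows
that $N'$ serves $M$.

We prove stability by structural induction. Fix $M$ and let $b\in\KK\cap B$. In
each case the index we find is independent of $b$.
\begin{itemize}
\item For $r=e$, use tameness and (basic).

\item For $r=r_1;r_2$, let $N_2$ serve $M$ for $r_2$, and let $N_1$ serve $N_2$ for
$r_1$. Put $d\triangleq\bsem{r_1}b\in\KK$. Apply (seq) to
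\[
\vdash\tr{\rho_{N_1}b}{r_1}{\rho_{N_2}d}\quad\text{and}\quad
\vdash\tr{\rho_{N_2}d}{r_2}{\rho_M(\sem{r_2}d)},
\]
and note that $\sem{r_2}d=\bsem{r}b$.

\item For $r=r_1+r_2$, take an index that serves $M$ for both commands. Rule
(choice) applies because $\rho_M(\bsem{r_i}b)\sqsubseteq\rho_M(\bsem{r}b)$ for
$i=1,2$.

\item For $r=\fix{r_1}$, choose $M=N_0\le N_1\le\dots\le N_{\nu+1}$ such that
$N_{j+1}$ serves $N_j$ for $r_1$. Put $d\triangleq\bsem{r}b\in\KK$, so that
$b\sqsubseteq d$ and $\sem{r_1}d\sqsubseteq d$. By (S2), there is $j\le\nu$ with
$\rho_{N_j}d=\rho_{N_{j+1}}d$. Call this element $m$. Stability of $r_1$ gives
\[
\vdash\tr{m}{r_1}{\rho_{N_j}(\sem{r_1}d)},\qquad\text{where }
\rho_{N_j}(\sem{r_1}d)\sqsubseteq m .
\]
Rules (cons) and (inv-fix) yield $\vdash\tr{m}{r}{m}$. Finally,
$\rho_{N_{\nu+1}}b\sqsubseteq m\sqsubseteq\rho_Md$, so (cons) gives
$\vdash\tr{\rho_{N_{\nu+1}}b}{r}{\rho_Md}$. The index $j$ depends on $b$, but
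$N_{\nu+1}$ does not.

\item For $r=r_1^*$, the rank is $0$, so all $\rho_N$ equal one map $\rho$. Put
$d_i\triangleq\bsem{r_1^i}b\in\KK$. Then $d_0=b$ and $d_{i+1}=\sem{r_1}d_i$, so
$\vdash\tr{\rho d_i}{r_1}{\rho d_{i+1}}$. Rule (iter) applies because
$\rho d_i\sqsubseteq\rho(\bsem{r}b)$ for all $i$.
\end{itemize}

Now let $\tr{h}{r}{k}$ be valid. Choose $M$ with $\rho_Mk=k$, and let $N$ serve
$M$. Since $h\sqsubseteq\rho_Nh$ and $\rho_M(\sem{r}h)\sqsubseteq k$, rule (cons)
concludes. For star-free $r$ we never used (iter). If also $\kappa=\aleph_0$, the
derivation is well-founded and finitely branching, hence finite.
\end{proof}

The completeness part of Theorem~\ref{th:source} is a special case. Take
$\LL=\KK$, let every $\rho_N$ be the identity, and let $\kappa>|B|$ be infinite.
The rank is $0$, all commands are tame, and (C2) gives (S3) with
$X=\KK\cap B(d)$. The new hypothesis is strictly weaker.

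\begin{example}[A non-expressive language]
Let $D=\KK=\wp(\Z)$ with the basis of singletons. Let $\LL$ consist of the eight
unions of $\Z_{<0}$, $\{0\}$ and $\Z_{>0}$. It violates (C2). Mapping $d$ to its
least superset in $\LL$, for every $N$, defines an $\aleph_0$-scale of rank $0$.
The assignments $x:=x*x$ and $x:=-x$ and all sign tests are tame, so
Theorem~\ref{th:scale} applies to every program built from them.\hfill$\lozenge$
\end{example}

\subsection{Finite Derivations over Paired Templates}

Let $\Lambda$ be paired, and take $\KK=\LL=\T$. We use the maps that forget large
upper bounds:
\[
\rho_Nd\triangleq\bigcap\bigl\{\{\ell\le c\}\bigm|\ell\in\Lambda,\ c<N,\
d\subseteq\{\ell\le c\}\bigr\}.
\]
For integers, write $a\preceq_Na'$ if $a=a'$, or $N\le a\le a'$, or
$a'\le a\le-N$. For states, write $\sigma\preceq_N\tau$ if
$\ell(\sigma)\preceq_N\ell(\tau)$ for all $\ell\in\Lambda$. These relations shrink
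as $N$ grows. Since $\Lambda$ is closed under negation,
\begin{equation}\label{eq:order}
\sigma\preceq_N\tau\iff\tau\in\rho_N\sigma\iff
\forall\ell\in\Lambda.\ \min(\ell(\tau),N)\le\min(\ell(\sigma),N).
\end{equation}
Condition (S3) comes from the following geometric property.

\begin{lemmarep}[Separation]\label{le:sep}
If $\Lambda$ is paired and $g,h\in\T$ are nonempty and disjoint, then
$\sup\ell(g)<\inf\ell(h)$ for some $\ell\in\Lambda$.
\end{lemmarep}

\begin{proof}
Both sets are Cartesian products over the blocks of variables, so their factors
in some block are disjoint. We may therefore consider one block. After a possible
change of sign, its forms are the differences $z_i-z_j$, where $z_0\triangleq0$ and
the remaining one or two $z_i$ are the variables of the block.

Let $g_{ij}$ and $h_{ij}$ be the suprema of $z_i-z_j$ on $g$ and $h$. Both arrays
satisfy the triangle inequality. The system $z_i-z_j\le\min(g_{ij},h_{ij})$ has no
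integer solution, since any solution could be shifted to have $z_0=0$ and would
then lie in $g\cap h$. An infeasible system of integer difference constraints has
a simple cycle of negative weight~\cite[\S~24.4]{CLRS}. Here the cycle has two or
three edges.

Label each edge by $g$ or $h$, according to which attains the minimum. Both labels
occur, because $g$ and $h$ are nonempty. If there are three edges, two consecutive
ones have the same label, and the triangle inequality replaces them by one. Hence
$g_{ij}+h_{ji}<0$ for some $i\ne j$. Take $\ell=z_i-z_j$.
\end{proof}

\begin{theoremrep}[Finite completeness]\label{th:finite}
If $\Lambda$ is paired, the maps $\rho_N$ form an $\aleph_0$-scale of rank
$|\Lambda|$. Consequently, every valid star-free triple over $\T$ whose elementary
commands are tame has a finite derivation.
\end{theoremrep}

\begin{proof}
Each $\rho_N$ is monotone and fixes $\varnothing$. For nonempty $d$, it keeps
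exactly those constraints $\ell\le\sup\ell(d)$ with $\sup\ell(d)<N$. This gives
(S1). Moreover, $\rho_{N+1}d\ne\rho_Nd$ requires $\sup\ell(d)=N$ for some $\ell$,
which gives (S2).

For (S3), fix $N$. By~\eqref{eq:order}, $\preceq_N$ is the componentwise order on
the vectors
\[
\bigl(N-\min(\ell(\sigma),N)\bigr)_{\ell\in\Lambda}\in\N^\Lambda .
\]
Dickson's lemma~\cite{Dickson} says that a subset of $\N^\Lambda$ has finitely many
minimal elements. Thus every $S\subseteq\Sigma$ has a finite subset $F_S$ such that
each state of $S$ is $\preceq_N$-above a state of $F_S$. Choose $N'\ge1$ with
$\ell(\sigma)\le N'$ for all $\sigma\in F_\Sigma$ and $\ell\in\Lambda$. We claim
that, for all $d\in\T$,
\begin{equation}\label{eq:cover}
\rho_{N'}d\subseteq\bigcup_{\sigma\in F_d}\rho_N\sigma .
\end{equation}

This is clear for $d=\varnothing$. Otherwise let $\tau\in\rho_{N'}d$ and consider
\[
h\triangleq\{\sigma\mid\sigma\preceq_N\tau\}
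=\bigcap_{\ell\in\Lambda}\{\ell\ge\min(\ell(\tau),N)\}\in\T .
\]
The set $h$ contains $\tau$ and some $\tau'\in F_\Sigma$. If $d\cap h$ were empty,
Lemma~\ref{le:sep} would give a form $\ell$ such that $c\triangleq\sup\ell(d)$ is
smaller than both $\ell(\tau)$ and $\ell(\tau')$. From $c<\ell(\tau')\le N'$ we
would get $\rho_{N'}d\subseteq\{\ell\le c\}$, contradicting $c<\ell(\tau)$. So some
state of $d$, and hence some state of $F_d$, is $\preceq_N$-below $\tau$. This
proves~\eqref{eq:cover}.

The finite family $\{\rho_{N'}d\cap\rho_N\sigma\mid\sigma\in F_d\}$ therefore has
union $\rho_{N'}d$. It is dense, and (S3) follows. The last assertion is
Theorem~\ref{th:scale}.
\end{proof}

From now on, tameness over a paired template refers to this scale.
By~\eqref{eq:order}, a deterministic command $f$ is tame exactly when, for every
$M$, there is $N$ such that
\begin{equation}\label{eq:tame}
\sigma\preceq_N\tau\text{ and }f(\tau)\text{ defined}\quad\Longrightarrow\quad
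f(\sigma)\text{ defined and }f(\sigma)\preceq_Mf(\tau).
\end{equation}
Likewise, call a function $t:\Sigma\to\Z$ \emph{tame} if for every $M$ there is $N$
such that $\sigma\preceq_N\tau$ implies $t(\sigma)\preceq_Mt(\tau)$. Call
$\varphi:\Z\to\Z$ \emph{eventually monotone} if, for some $a$, it is nondecreasing
or nonincreasing on each of $(-\infty,-a]$ and $[a,+\infty)$.

\begin{lemmarep}[Tame primitives]\label{le:tame}
Let $\Lambda$ be paired.
\begin{enumerate}[\rm(1)]
\item Constants and forms of $\Lambda$ are tame functions. If $s,t$ are tame and
$\varphi$ is eventually monotone, then $st$, $|s|+|t|$, $\min(s,t)$, $\max(s,t)$
and $\varphi\circ s$ are tame.
\item An assignment $f$ is tame if $\ell\circ f$ is tame for every $\ell\in\Lambda$.
\item A filter is tame if it accepts a Boolean combination of sets $\{t\le c\}$
with $t$ tame.
\end{enumerate}
\end{lemmarep}

\begin{proof}
(1) Constants and forms are immediate. Suppose that $a\preceq_Ma'$ and
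$c\preceq_Mc'$. Passing to the primed values preserves signs and does not decrease
absolute values, and only values of absolute value at least $M$ can change. Hence
$|a|+|c|\preceq_M|a'|+|c'|$. Also $ac\preceq_Ma'c'$: either both products are zero,
or nothing changes, or $|ac|\ge M$. Next, $a\preceq_Ma'$ is equivalent to
\[
\min(a',M)\le\min(a,M)\quad\text{and}\quad\max(a',-M)\ge\max(a,-M).
\]
Both truncations commute with $\min$ and $\max$, so these operations preserve
$\preceq_M$. Finally, at each end of $\Z$, the function $\varphi$ is eventually
constant or tends monotonically to $+\infty$ or $-\infty$. Thus, for large $N$,
$a\preceq_Na'$ implies $\varphi(a)\preceq_M\varphi(a')$.

(2) Take the largest of the finitely many indices required by the functions
$\ell\circ f$.

(3) If $M'>|c|$ and $a\preceq_{M'}a'$, then $a\le c$ is equivalent to $a'\le c$. So,
for large $N$, the filter accepts both or neither of two $\preceq_N$-related
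states. Taking also $N\ge M$ gives~\eqref{eq:tame}.
\end{proof}

Over intervals, Theorem~\ref{th:finite} thus covers assignments built from
products, minima, maxima, sums of absolute values, polynomials in one argument, and
floor division by positive constants. It also covers comparisons of such
expressions with constants. In particular, it applies to every program written
with the primitives of the interval example in~\cite[\S~2]{BBRR}.

\section{The Limits of Finite Covers}\label{sec:negative}

In this section $\Lambda$ is an arbitrary template unless stated otherwise, and
the counter commands are always available.

\subsection{Inseparable Sets}

The set \emph{accepted} by a command is
$\acc(r)\triangleq\{\sigma\mid\bsem{r}\sigma\ne\varnothing\}$. By the definition of
the semantics,
\begin{equation}\label{eq:acc}
\acc(r_1;r_2)=\{\sigma\mid\bsem{r_1}\sigma\cap\acc(r_2)\ne\varnothing\}.
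\end{equation}
A \emph{flat} is an intersection of kernels of forms of $\Lambda$, with $\Sigma$ as
the empty intersection. Flats are subgroups of $\Sigma$ that belong to $\T$. They
include all subgroups generated by unit vectors. If a flat contains a nonzero
multiple of $w$, it contains $w$. For a subgroup $G$, let $\overline G$ be the least
flat containing it.

We use three kinds of star-free counter programs.
\begin{itemize}
\item For $v\in\Sigma$, let $\add_v$ be a sequence of increments and decrements
with $\bsem{\add_v}\sigma=\{\sigma+v\}$.
\item Let $\zero$ be the sequence of all counter filters, so that
$\bsem{\zero}\sigma=\{\sigma\}\cap\{0\}$.
\item For a flat $F$ with generators $v_1,\dots,v_s$, let
\[
\spn_F\triangleq\fix{\add_{v_1}+\add_{-v_1}+\dots+\add_{v_s}+\add_{-v_s}}.
\]
Then $\bsem{\spn_F}\sigma=\sigma+F$. Indeed, this coset belongs to $\T$, is
invariant, and is included in every invariant containing $\sigma$.
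\end{itemize}
Two subsets of $\Sigma$ are \emph{inseparable} if every finite cover of $\Sigma$ by
elements of $\T$ has a member that meets both.

\begin{lemmarep}[Obstruction]\label{le:obstruction}
Suppose that $\acc(p)$ and $\acc(q)$ are disjoint and inseparable. Then there is a
command $r$, built from $p$, $q$ and counter commands without further stars, such
that $\tr{\Sigma}{r}{\varnothing}$ is valid but has no derivation with finite
covers.
\end{lemmarep}

\begin{proof}
The command $\mathsf{put}_v\triangleq\spn_\Sigma;(\zero;\add_v)$ maps every state
to $\{v\}$. Put
\[
s\triangleq(p;\mathsf{put}_{u_1})+(q;\mathsf{put}_{-u_1}),\qquad
r\triangleq s;\zero .
\]
Then $\bsem{s}\sigma$ is $\{u_1\}$ on $\acc(p)$, is $\{-u_1\}$ on $\acc(q)$, and is
empty elsewhere. So $\tr{\Sigma}{r}{\varnothing}$ is valid.

Call $h\in\T$ \emph{large} if every finite family in $\T$ whose union includes $h$
has a member meeting both accepted sets. By assumption, $\Sigma$ is large. A large
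element meets both accepted sets, and its supersets are large. If it is included in
a finite union of elements of $\T$, one of them is large; otherwise their
witnessing families could be combined.

We show by induction on a derivation of $\tr{h}{r}{k}$ with finite covers that
$0\in k$ whenever $h$ is large. As $r$ is a sequential composition, there are four
possible last rules.
\begin{itemize}
\item For (seq), soundness implies that the intermediate assertion contains $u_1$
and $-u_1$. By convexity it contains $0$. Soundness for $\zero$ gives $0\in k$.
\item For (cons), the precondition of the premise is large.
\item For (join), density gives $h\subseteq\bigcup_ih_i$. The family is finite, so
some $h_i$ is large, and $0\in k_i\subseteq k$.
\item For (meet), every $h_i$ is large, and so $0\in\bigcap_ik_i\subseteq k$.
\end{itemize}
Taking $h=\Sigma$ excludes $k=\varnothing$.
\end{proof}

\begin{lemmarep}[Criteria for inseparability]\label{le:insep}\leavevmode
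\begin{enumerate}[\rm(1)]
\item Two sets are inseparable if, for some $w\in\Sigma$, each contains $jw$ for
infinitely many $j\in\N$.
\item If $\Lambda$ is finite, $G$ is a subgroup and $w\in\overline G$, then $G$ and
$w+G$ are inseparable.
\end{enumerate}
\end{lemmarep}

\begin{proof}
(1) Some member of a finite cover contains $jw$ for infinitely many $j$. By
convexity, it contains $jw$ for all large $j$.

(2) Choose $\gamma\in G$ with $\ell(\gamma)\ne0$ for every $\ell\in\Lambda$ that
does not vanish on $G$. Such an element exists: if $v_1,\dots,v_s$ generate $G$,
then $\sum_ia^iv_i$ works for all integers $a$ outside the roots of finitely many
nonzero polynomials.

Some member $h$ of a finite cover contains $j\gamma$ for infinitely many $j\in\N$.
Let $\ell\le c$ be one of the finitely many constraints defining $h$. Then
$\ell(\gamma)\le0$. If $\ell(\gamma)<0$, the constraint holds at $w+j\gamma$ for
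large $j$. If $\ell(\gamma)=0$, then $\ell$ vanishes on $G$ and hence on
$\overline G$, so $\ell(w+j\gamma)=0\le c$. Thus $w+j\gamma\in h$ for large $j$.
\end{proof}

\subsection{Classification of Domains and Affine Primitives}

Counter commands alone already determine the possible domains.

\begin{propositionrep}[Necessity of paired templates]\label{pr:paired}
If finite covers suffice over $\T$ for the counter commands, then $\Lambda$ is
paired.
\end{propositionrep}

\begin{proof}
Let $F,F'$ be flats and $G\triangleq F+F'$. By~\eqref{eq:acc}, the command
\[
\add_{-w};(\spn_F;(\spn_{F'};\zero))
\]
accepts exactly $w+G$. Lemma~\ref{le:obstruction} therefore implies:
\begin{quote}
$(*)$ if $G$ is a sum of two flats and $w\notin G$, then $G$ and $w+G$ are not
inseparable.
\end{quote}

Suppose that some $\ell\in\Lambda$ has a coefficient $a=\ell(u_i)$ with $|a|\ge2$.
Then $G\triangleq\ker\ell+\Z u_i$ equals $\ell^{-1}(a\Z)$. The coefficients of
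$\ell$ are coprime, so $\ell(w)=1$ for some $w$. The point $jw$ belongs to $G$ when
$j\equiv0$, and to $w+G$ when $j\equiv1$, modulo $a$. Lemma~\ref{le:insep}(1)
contradicts $(*)$. Hence all coefficients lie in $\{-1,0,1\}$, and $\Lambda$ is
finite.

Lemma~\ref{le:insep}(2) and $(*)$ now give $\overline G=G$ whenever $G$ is a sum of
two flats. So flats are closed under finite sums as well as intersections.

Call two distinct variables \emph{linked} if both occur in some $\ell\in\Lambda$.
If $x_i$ and $x_j$ are linked by $\ell$, the flat $\ker\ell\cap(\Z u_i+\Z u_j)$ is
$\Z(u_i+u_j)$ or $\Z(u_i-u_j)$. Suppose that one variable is linked to two others.
Work in these three coordinates, with all others zero. After changing signs, we may
assume that $\Z(1,1,0)$ and $\Z(1,0,1)$ are flats. Then so are
\begin{align*}
\Z(1,1,1)&=\bigl(\Z(1,1,0)+\Z(0,0,1)\bigr)\cap\bigl(\Z(1,0,1)+\Z(0,1,0)\bigr),\\
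\Z(0,1,1)&=\bigl(\Z(1,1,1)+\Z(1,0,0)\bigr)\cap\bigl(\Z(0,1,0)+\Z(0,0,1)\bigr).
\end{align*}
Consequently $\Z(1,1,0)+\Z(1,0,1)+\Z(0,1,1)$ is a flat. It contains $(2,0,0)$. It
does not contain $(1,0,0)$, since its elements have even coordinate sum. This is
impossible for a flat.

Thus each variable is linked to at most one other. In particular, every form has at
most two variables. Finally, if both $x_i+x_j$ and $x_i-x_j$ belonged to $\Lambda$,
then $\Z(u_i+u_j)+\Z(u_i-u_j)$ would be a flat containing $2u_i$ but not $u_i$.
Hence $\Lambda$ is paired.
\end{proof}

Filters that arise from conditionals and while loops come with their negations.
Under this assumption we obtain an exact answer for affine programs. The filters
need not be linear.

\begin{theoremrep}[Classification]\label{th:class}
Let $\Lambda$ be a template. Let $E$ consist of the counter commands, a set of
integer affine assignments, and a set of filters closed under negation. The
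following are equivalent over $\T$.
\begin{enumerate}[\rm(1)]
\item Every valid star-free triple over $E$ has a finite derivation.
\item Finite covers suffice for $E$.
\item The template $\Lambda$ is paired; every filter of $E$ accepts a finite union
of elements of $\T$; and, for every assignment $\sigma\mapsto A\sigma+v$ of $E$ and
every $\ell\in\Lambda$, the form $\ell\circ A$ is an integer multiple, possibly
zero, of a form of $\Lambda$.
\end{enumerate}
\end{theoremrep}

\begin{proof}
Clearly (1) implies (2). Under (3), all commands of $E$ are tame by
Lemma~\ref{le:tame}, so Theorem~\ref{th:finite} gives (1).

Assume (2). Proposition~\ref{pr:paired} shows that $\Lambda$ is paired, since the
counterexamples in its proof use only counter commands. A counter filter accepts an
element of $\T$. Any other filter has its negation in $E$. By
Lemma~\ref{le:obstruction}, some finite cover of $\Sigma$ has no member meeting both
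the accepted set and its complement. The accepted set is then the union of the
members that meet it.

Finally, let $e$ be an assignment $\sigma\mapsto A\sigma+v$. Suppose that
$\lambda\triangleq\ell\circ A$ is not an integer multiple of a form of $\Lambda$.
Then $G\triangleq\ker\lambda$ is a proper subgroup. A form of $\Lambda$ vanishing on
$G$ would be proportional to $\lambda$. As its coefficients are coprime, $\lambda$
would be an integer multiple of it. Hence $\overline G=\Sigma$. For every $w$, the
command
\[
e;\bigl(\add_{-(Aw+v)};(\spn_{\ker\ell};\zero)\bigr)
\]
accepts exactly $w+G$. For $w\notin G$, the sets $G$ and $w+G$ are disjoint, and
they are inseparable by Lemma~\ref{le:insep}(2). Lemma~\ref{le:obstruction}
contradicts (2).
\end{proof}

Over intervals, condition (3) allows exactly the affine updates $x_i:=ax_j+c$,
possibly simultaneous, and the filters that accept finite unions of boxes.
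Octagons fail from two variables on, and zones from three variables on. The
template of all forms, whose domain contains all convex polyhedra, fails from two
variables on.

\begin{example}[Polynomial filters]\label{ex:undecidable}
Given an integer polynomial $P(\vec z)$, add to the counter commands the filter
$(P(\vec z)=0\wedge x\le y?)$ and its negation, where $x,y$ are fresh variables.
Work over intervals. If $P$ has no integer zero, both filters are trivial and
finite covers suffice. Otherwise a section of the accepted set is the half-plane
$x\le y$. This is not a finite union of boxes, because a box inside it contains at
most one diagonal point. Since the existence of an integer zero is
undecidable~\cite{Mat}, it is undecidable whether finite covers suffice for a given
finite set of polynomial primitives.\hfill$\lozenge$
\end{example}

\subsection{Beyond Affine Primitives and Fixpoint Loops}

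Neither tameness nor the absence of stars can be dropped from
Theorem~\ref{th:finite}.

\begin{theoremrep}[Maximality]\label{th:maximal}
Let $\Lambda$ be paired, and let $E$ be a set of deterministic commands containing
all tame deterministic commands. Finite covers suffice for $E$ if and only if every
command of $E$ is tame.
\end{theoremrep}

\begin{proof}
One direction is Theorem~\ref{th:finite}. For the other, let $e\in E$ be given by a
partial function $f$ that violates~\eqref{eq:tame} for some $M$. There are indices
$N_i\to\infty$ and pairs $\sigma_i\preceq_{N_i}\tau_i$ witnessing the violation. In
particular, every $f(\tau_i)$ is defined. We pass repeatedly to subsequences of
these pairs, each time numbering them from $0$.

First arrange that, for each $\lambda\in\Lambda$, the sequence $\lambda(\sigma_i)$
is constant or tends to $+\infty$ or $-\infty$. In the constant case,
$\lambda(\tau_i)$ eventually has the same value. If the limit is $+\infty$, then
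eventually $\lambda(\sigma_i)\le\lambda(\tau_i)$, and we can arrange
$\lambda(\tau_i)\le\lambda(\sigma_{i+1})$. The limit $-\infty$ is symmetric. Thus we
may assume that every form is monotone along
\[
(\pi_0,\pi_1,\pi_2,\pi_3,\dots)\triangleq(\sigma_0,\tau_0,\sigma_1,\tau_1,\dots).
\]
This property survives further passage to subsequences of pairs.

Next we arrange one of three cases. In the last two, $\ell\in\Lambda$ is fixed,
$a_i\triangleq\ell(f(\sigma_i))$ and $a_i'\triangleq\ell(f(\tau_i))$.
\begin{enumerate}[(i)]
\item Every $f(\sigma_i)$ is undefined.
\item There is an integer $c$ with $a_i\le c<a_i'$ for all $i$.
\item We have $a_0'>a_0>a_1'>a_1>\cdots$.
\end{enumerate}
Indeed, if no subsequence satisfies (i), then~\eqref{eq:order} gives a subsequence
and a form $\ell$ with $a_i<M$ and $a_i<a_i'$. Suppose that $a_i'>c_0$ infinitely
often for some $c_0$. For these $i$, the integers $\max(a_i,c_0)$ take finitely
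many values, and one of them gives (ii). Otherwise $a_i'\to-\infty$, and a
subsequence satisfies (iii).

Let $\mathsf{in}$ be the assignment $\sigma\mapsto\pi_{\max(x_1(\sigma),0)}$. It is
tame by Lemma~\ref{le:tame}, since its composite with each form is a monotone
function of $x_1$. We construct a star-free command $p_0$ over $E$ that, for
$j\in\N$, accepts $ju_1$ exactly when $j$ is odd.

In case (i), take $p_0\triangleq\mathsf{in};e$. In case (ii), take
$p_0\triangleq\mathsf{in};e;(\ell>c?)$. In case (iii), choose a nonincreasing
$\varphi:\Z\to\Z$ with $\varphi(a_i')=2i-1$ and $\varphi(a_i)=2i$. The assignment
$\mathsf{out}:\sigma\mapsto\varphi(\ell(\sigma))u_1$ is tame. The command
$t\triangleq\mathsf{in};e;\mathsf{out}$ fixes $2iu_1$ and maps $(2i+1)u_1$ to
$(2i-1)u_1$. Hence $\bsem{\fix{t}}(2iu_1)=\{2iu_1\}$, whereas
$\bsem{\fix{t}}((2i+1)u_1)$ contains $-u_1$. Take
$p_0\triangleq\fix{t};(x_1\le-1?)$.

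Let $\mathsf{ray}$ be the tame filter accepting $\N u_1$. Then
$p\triangleq\mathsf{ray};p_0$ accepts exactly the odd multiples in $\N u_1$, and
$q\triangleq\add_{u_1};p$ exactly the even ones. Lemmas~\ref{le:insep}(1)
and~\ref{le:obstruction} show that finite covers do not suffice.
\end{proof}

\begin{propositionrep}[Kleene star]\label{pr:star}
Over every template domain, some valid triple built from counter commands and the
Kleene star has no derivation with finite covers, even using {\rm(iter)}.
\end{propositionrep}

\begin{proof}
Let $t\triangleq\add_{-2u_1};(x_1\ge0?)$, and let $\sigma$ have first coordinate
$a\ge0$. Then $\bsem{t^*}\sigma$ is the join of the points $\sigma-2iu_1$ with
$0\le2i\le a$. This is the segment on which $x_1$ ranges over $[a\bmod2,a]$ and the
other coordinates agree with $\sigma$. Thus
\[
p\triangleq(x_1\ge0?);(t^*;(x_1\le0?))
\]
accepts exactly the states with $x_1$ even and nonnegative. The command
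$q\triangleq\add_{-u_1};p$ accepts exactly those with $x_1$ odd and positive. Apply
Lemmas~\ref{le:insep}(1) and~\ref{le:obstruction}.
\end{proof}

\section{Deciding Finite Derivability}\label{sec:decide}

Outside the classification, particular triples may still have finite derivations.
Baldan et al.\ also ask about minimal decompositions for a given program and
property~\cite[\S~7]{BBRR}. We treat both matters for every finite template,
measuring a derivation by its number of nodes.

Call $e$ \emph{Presburger} if the relation $\tau\in\bsem{e}\sigma$ is given by a
first-order formula over $(\Z,+,\le,0,1)$. Elements of $\T$ are coded by vectors of
bounds in $(\Z\cup\{+\infty\})^\Lambda$, using a flag for $+\infty$. Membership and
inclusion are then Presburger-definable.

\begin{theoremrep}[Effective finite derivability]\label{th:decide}
Given a finite template $\Lambda$ and a star-free command $r$ with Presburger
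primitives, one can compute a Presburger formula defining the pairs $(h,k)$ for
which $\tr{h}{r}{k}$ has a finite derivation. It is decidable whether a given triple
for $r$ has one, and whether all valid triples for $r$ have one. When a finite
derivation exists, one with the fewest nodes can be computed.
\end{theoremrep}

\begin{proof}
Write $\vdash_f$ for finite derivability. Call $g\in\T$ \emph{direct} for $(r,k)$ if
the applicable condition below holds:
\[
\begin{array}{ll}
r=e: & \sem{e}g\subseteq k;\\
r=r_1;r_2: & \vdash_f\tr{g}{r_1}{m}\text{ and }\vdash_f\tr{m}{r_2}{k}\text{ for some }m;\\
r=r_1+r_2: & \vdash_f\tr{g}{r_1}{k}\text{ and }\vdash_f\tr{g}{r_2}{k};\\
r=\fix{r_1}: & g\subseteq m\subseteq k\text{ and }\vdash_f\tr{m}{r_1}{m}\text{ for some }m.
\end{array}
\]
We claim that $\vdash_f\tr{h}{r}{k}$ holds exactly when $h$ is included in a finite
union of direct elements.

A direct element $g$ satisfies $\vdash_f\tr{g}{r}{k}$. If finitely many of them cover
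$h$, their intersections with $h$ form a dense decomposition, and (cons) and (join)
conclude. For the converse, note that enlarging $k$ preserves directness, and argue
by induction on the derivation. After (basic), (seq), (choice) or (inv-fix), the
precondition itself is direct. After (cons) or (join), the covers obtained for the
premises together cover $h$. This proves the claim.

For $N\ge1$, write $\sigma\equiv_N\tau$ if, for every $\ell\in\Lambda$, the values
$\ell(\sigma)$ and $\ell(\tau)$ are equal, both at least $N$, or both at most $-N$.
This equivalence has finitely many classes. An element of $\T$ is a union of classes
as soon as $N$ exceeds the absolute values of its finite bounds. By the claim,
$\vdash_f\tr{h}{r}{k}$ is therefore equivalent to
\[
\exists N\ge1.\ \forall\sigma\in h.\ \exists g.\quad
g\text{ is direct for }(r,k)\ \wedge\ \forall\tau.\ (\tau\equiv_N\sigma\Rightarrow\tau\in g).
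\]
Directness refers only to proper subcommands, so structural recursion produces a
Presburger formula.

Validity is definable in a similar way. The inclusion $\bsem{r}\sigma\subseteq k$ is
equivalent to the applicable condition above with $g=\{\sigma\}$ and with validity
in place of $\vdash_f$. This follows from the definition of the semantics, using for
$\fix{r_1}$ that the least fixpoint is the least invariant containing $\sigma$. A
triple $\tr{h}{r}{k}$ is valid when this inclusion holds for all $\sigma\in h$. Both
decision problems now reduce to Presburger arithmetic, which is
decidable~\cite{Presburger}.

Finally, enumerate by size the finite trees labelled with core rules and
subcommands of $r$. For each tree, the existence of assertions making it a derivation
of the given triple is a Presburger sentence. In particular, density of a finite
family says that its union equals some element of $\T$. The first successful tree has
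the fewest nodes, and its assertions can be found by enumeration.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Completeness of program logics.}
The logic, its semantics, and the problem of finite covers are due to Baldan et
al.~\cite{BBRR}. They remove (iter) for star-free commands, and remove (join) when
the basis is irreducible and the semantics is additive. Over intervals, even counter
filters are not additive, so the latter result does not apply. The difficulty with
disjunction over abstract assertions was identified by Cousot et al.~\cite{CCLB}.
For ordinary Hoare logic, Bergstra and Tucker~\cite{BT} showed that expressiveness is
not necessary for completeness, and Leivant~\cite{Leivant} characterises provability
through second-order logic with first-order comprehension. Neither work concerns the
size of covers over a non-disjunctive domain.

\paragraph{Complete abstractions and partitioning.}
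When a scale consists of one closure operator, tameness is the completeness condition
of Giacobazzi, Ranzato and Scozzari~\cite{GRS}, restricted to basis elements.
Giacobazzi, Logozzo and Ranzato~\cite{GLR} study which programs are analysed
completely by intervals and octagons. Their reference is the concrete semantics,
whereas ours is the basis semantics of \APPL{}. Trace partitioning~\cite{RM} is an
established way to introduce finite case distinctions into an analysis.

\paragraph{Thresholds and well-quasi-orders.}
The maps $\rho_N$ are modelled on extrapolation for timed automata~\cite{DT,BBLP}.
Obtaining finite descriptions from monotonicity and Dickson's lemma is the method of
well-structured transition systems~\cite{FS}. The pigeonhole argument over successive
thresholds follows an idea of Rackoff~\cite{Rackoff}, developed by
Leroux~\cite{Leroux} as \emph{extractors}. We apply it to the bounds of an invariant,
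where the earlier work applies it to counter values.

\paragraph{Geometry and definability.}
The vectors in the proof of Proposition~\ref{pr:paired} form the classical non-Fano
configuration. A related decomposition over the reals, into segments and polygons,
occurs for centrally symmetric monotypic polytopes~\cite{MSS}. The definition of
validity in Theorem~\ref{th:decide} uses Monniaux's technique of quantifying over
template bounds~\cite{Monniaux}. The formula for finite covers is related to
separability by recognisable relations, which Choffrut and Grigorieff~\cite{CG}
proved decidable. Here the covering condition is nested along the program, with a
separate threshold for each subderivation.

\section{Conclusion and Future Work}\label{sec:conclusion}

Scales extend the completeness theorem of \APPL{} on interpretation domains and give
control over the size of covers. For integer template domains and star-free programs,
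the resulting criterion on the domain is exact: counter programs always have finite
derivations precisely over paired templates. On those templates we classified affine
assignments and filters closed under negation, and found a maximal class of
deterministic primitives.

\paragraph{Future Work.}
We have not classified domains that are not given by templates, nor all sets of
nonlinear primitives. Example~\ref{ex:undecidable} shows that a classification of the
latter cannot be decidable. The complexity of finding a smallest derivation remains
open, as does an extension of scales to the interpretation monoids
of~\cite[\S~5]{BBRR}.

\section*{Disclosure of Use of AI in Research}
This paper was prepared by a generative AI system. Its proofs have not been checked
with a proof assistant.

\end{document}
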